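# On the NP-hardness of distinguishing a single split from an exponential branch-and-bound tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polytope lying strictly between the two sides of a split disjunction has a branch-and-bound tree with two leaves. We prove that, for every fixed $\varepsilon>0$, it is NP-hard under Turing reductions to distinguish such rational polytopes in $\mathbb R^n$ from those having no tree with fewer than $2^{n^{1-\varepsilon}}$ leaves, even if arbitrary split disjunctions may be used. The exponent is optimal up to $\varepsilon$. For polytopes in the unit hypercube, we prove NP-hardness with the bound $2^{n^{1/2-\varepsilon}}$, and we obtain the bound $2^{n^{1-\varepsilon}}$ assuming NP $\ne$ co-NP. Consequently, unless P = NP, no branch-and-cut method based on splits runs in polynomial time on polytopes of split rank 1. It also follows that separating $t$-branch split cuts is NP-hard for every fixed $t$. The reduction starts from a recent theorem of Hair and Sahai on shortest lattice vectors. Its analysis rests on a lower bound for monotone real circuits that we derive from bounded independence.

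**Keywords:** Integer programming; Split disjunctions; Branch-and-cut; Monotone real circuits; Hardness of approximation

## 1 Introduction

Consider the task of certifying that a rational polytope
$$P=\{x\in\mathbb R^n:\ Ax\le b\}$$
contains no integer point. For $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$, the *split set* $\{x:\pi_0<\pi x<\pi_0+1\}$ misses $\mathbb Z^n$. Hence every integer point satisfies one side of the *split disjunction* "$\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$". An inequality valid for all points of $P$ outside a split set is a *split cut* [8], and the points satisfying all split cuts form the *split closure*.

A *branch-and-bound tree* for $P$ is a rooted binary tree with a split disjunction at each internal node. The two sides label the edges to the children, and the inequalities on each root-to-leaf path must have no solution in $P$. These trees are also called Stabbing Planes proofs [4]. Let $\mathcal T(P)$ be the least number of leaves of such a tree, with $\mathcal T(P)=\infty$ if $P$ contains an integer point. The coefficients of the disjunctions are unrestricted.

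This model includes branch-and-cut. To apply a split cut $\alpha x\le\beta$ with $\alpha\in\mathbb Z^n$, branch on $(\alpha,\lfloor\beta\rfloor)$ and close the violating child with the split that produced the cut. A proof with $t$ branchings and cuts thus gives a tree with at most $2t+1$ leaves.

Lee [21] proved that emptiness of the split closure is NP-complete for polytopes in $[0,1]^n$. His polytopes are centrally symmetric, and each one either lies in a single split set or keeps its center after one round of split cuts. He pointed out that two split sets might cover the polytope even in the latter case, and left open the complexity of $t$-branch split cuts. He also asked whether a promise of split rank 1 can be exploited by a polynomial time algorithm.

Both questions lead to the following one. If a single split certifies infeasibility but is hard to find, can we make up for it by using many other splits? We show that exponentially many do not suffice.

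**Theorem 1.1.** *Fix $0<\varepsilon<1/2$. Given a rational polytope $P=\{x\in\mathbb R^n:Ax\le b\}$, it is NP-hard under polynomial time Turing reductions to distinguish between the following cases:*

*(a) $P$ is contained in one split set, so that $\mathcal T(P)\le2$.*

*(b) $\mathcal T(P)\ge 2^{n^{1-\varepsilon}}$.*

*This holds when $P$ is required to be a parallelepiped with a half-integral center. It also holds when $P$ is instead required to contain no integer point.*

**Theorem 1.2.** *Fix $0<\varepsilon<1/2$, and consider rational polytopes $P\subseteq[0,1]^n$ given by linear inequalities.*

*(i) Distinguishing (a) from $\mathcal T(P)\ge2^{n^{1/2-\varepsilon}}$ is NP-hard under polynomial time Turing reductions.*

*(ii) No polynomial time algorithm distinguishes (a) from (b), unless NP = co-NP.*

*Both statements hold when $P$ is required to be centrally symmetric about $(\frac12,\dots,\frac12)$. They also hold when $P$ is instead required to contain no integer point.*

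A polytope without integer points always has a tree with $n^{O(n)}$ leaves (see [9]), and $2^n$ leaves suffice in the hypercube. So the exponent in (b) is optimal up to $\varepsilon$.

Section 3 proves both theorems from a lemma on monotone real circuits, which is proved in Section 4. Section 5 returns to Lee's questions.

## 2 Related work

Caprara and Letchford [5] proved that separating split cuts is NP-hard, and Mahajan and Ralphs [23] proved the same for deciding whether a polytope lies in one split set. Dash and Dubey [10] gave polytopes of linear rank with respect to $t$-branch split cuts. Recently, Del Pia [12] showed that 0,1 programming over polytopes of Chvátal rank 1 is as hard as lattice problems. Feasibility under that promise is in NP $\cap$ co-NP, so it is not expected to be NP-hard. Our results concern certificates rather than feasibility, which is why they can rest on P $\neq$ NP.

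The closest result on proof size is due to Göös, Koroth, Mertz, and Pitassi [18], following Atserias and Müller [3]. They showed that it is NP-hard to distinguish formulas with polynomial-length cutting-plane refutations from formulas requiring length $2^{n^{\Omega(1)}}$. In Theorem 1.1 the short refutation is a single Chvátal-Gomory cut, the lower bound covers all branch-and-cut proofs, and the exponent is nearly optimal. On the other hand, their instances are CNF formulas, while ours have large coefficients.

We use two earlier theorems. The first is the $\ell_1$ case of a result in a recent preprint.

**Theorem 2.1** (Hair and Sahai [19, Theorem 1.4]). *Fix $0<\varepsilon<1$. Given a nonsingular $B\in\mathbb Z^{n\times n}$ and a positive integer $R$, it is NP-hard to distinguish whether $\min\{\|B\pi\|_1:\pi\in\mathbb Z^n\setminus\{0\}\}$ is at most $R$ or larger than $n^{1-\varepsilon}R$.*

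The second extends Pudlák's interpolation theorem [28]. A *monotone real circuit* of size $S$ is a sequence of real functions $f_1,\dots,f_S$ of a 0,1 vector $z$. Each is a coordinate of $z$ or a nondecreasing function of two earlier ones, and $f_S$ is the output.

A *monotone system* is a rational polytope $Q\subseteq[0,1]^M$ in variables $(\xi,\xi',z)$, defined by the bounds and two groups of inequalities
$$C\xi+c\le Dz,\qquad D'z\le C'\xi'+c',\qquad\text{where } D,D'\ge0.$$
Let $Z^+$ be the set of 0,1 vectors $z$ for which the first group has a 0,1 solution $\xi$. Define $Z^-$ in the same way from the second group.

**Theorem 2.2** (Gläser and Pfetsch [16, Theorem 4 and Corollary 9]).

*(i) If $Q$ is a monotone system with $Z^+,Z^-\neq\emptyset$ and $\mathcal T(Q)<\infty$, then some 0,1-valued monotone real circuit of size $(M\,\mathcal T(Q))^{O(\log M)}$ equals 1 on $Z^+$ and 0 on $Z^-$.*

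*(ii) $\mathcal T(P\times P')=\min\{\mathcal T(P),\mathcal T(P')\}$ for polytopes $P,P'$.*

Bounded independence has been combined with sunflower lemmas to obtain monotone lower bounds [6, 30]. We must instead handle accepted and rejected inputs whose densities agree up to a factor $1+o(1)$.

Our argument borrows several ideas. Deleting a few inputs at each gate comes from [20, 15]. Pelleriti and Pokutta [27], who build on work of Kothari and Lin, use a truncated noise kernel on strings of bounded independence and its approximate nonnegativity to bound extension complexity. We prove a version of that nonnegativity for erasures (Lemma 4.2). To pass from single rectangles to circuits, we add a quantitative removal statement in the spirit of Friedgut and Regev [14]. Its entropy proof was suggested by convexity along Schrödinger bridges [7].

## 3 Reduction from Shortest Vector

Let $\Omega=\{-1,1\}^N$. A distribution $\nu$ on $\Omega$ is *$k$-wise uniform* if any $k$ coordinates are uniformly distributed. A *$p$-random* set contains each element of $[N]$ independently with probability $p$.

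A pair $y=(v,F)$ with $v\in\Omega$ and $F\subseteq[N]$ describes the subcube obtained from $v$ by freeing the coordinates in $F$. We identify a point $x$ with $(x,\emptyset)$. Let $\nu_\delta$ be the law of $(v,F)$ when $v\sim\nu$ and $F$ is an independent $\delta$-random set. For $j\in[N]$ and $e=\pm1$, put
$$z_{j,e}(y)=\mathbf 1[j\in F\text{ or }v_j=e],\qquad z^*_{j,e}(y)=\mathbf 1[j\notin F\text{ and }v_j=e].$$

The following lemma is proved in Section 4.

**Lemma 3.1.** *For every $0<\varepsilon<1$ there is $c>0$ with the following property. Let $\nu$ be $k$-wise uniform, where $1\le k\le N$, and let $0<\delta\le1/4$. Let $f$ be a 0,1-valued monotone real circuit of size $S$ with $\ln(1600SN)\le c\,\delta^5k^{1-\varepsilon}$. Then*
$$\Pr_{x\text{ uniform in }\Omega}[f(z(x))=1]\ \le\ \Pr_{y\sim\nu_\delta}[f(z(y))=1]+\tfrac1{10}.$$

**Lemma 3.2.** *Let $\varepsilon,k,\delta$ be as above, and let $Q\subseteq[0,1]^M$ be a monotone system with shared variables $z_{j,e}$. Suppose that $k$-wise uniform distributions $\nu,\nu'$ satisfy*
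$$\Pr_{\nu_\delta}[z^*(y)\in Z^+]\ge0.9\quad\text{and}\quad\Pr_{\nu'_\delta}[z(y)\in Z^-]\ge0.9.$$
*Then $\log(M\,\mathcal T(Q))\ge c'\delta^5k^{1-\varepsilon}/\log M$, where $c'>0$ depends only on $\varepsilon$.*

*Proof.* Suppose not. For small $c'$, the circuit $f$ of Theorem 2.2 satisfies the size condition of Lemma 3.1. Applying that lemma with $\nu'$ gives $\Pr_x[f(z(x))=1]\le0.2$.

Define $z^\dagger_{j,e}=1-z_{j,-e}$ and $f^\dagger(z)=1-f(z^\dagger)$. Replacing each gate $\varphi(s,t)$ by $1-\varphi(1-s,1-t)$ shows that $f^\dagger$ has a monotone real circuit of the same size. We have $z(y)^\dagger=z^*(y)$, and $z^*(x)=z(x)$ for points $x$. So Lemma 3.1 applied to $f^\dagger$ and $\nu$ gives $\Pr_x[f(z(x))=0]\le0.2$, a contradiction. □

If an affine map with integer coefficients sends $Q$ into $P$, then pulling back disjunctions shows that
$$\mathcal T(Q)\le\mathcal T(P).\tag1$$

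We now define our polytopes. Let $B$ be a nonsingular rational $n\times n$ matrix, let $c\in\{0,\frac12\}^n$, and let $\ell$ be a positive integer. For $\xi\in[0,1]^{n\ell}$, write $\operatorname{bin}(\xi)_i=\sum_{j=0}^{\ell-1}2^j\xi_{ij}$. Put
$$P(B,c)=c+B^{\top}[-\tfrac14,\tfrac14]^n,$$
$$\widehat P_\ell(B,c)=\{(\xi_0,\xi,\xi')\in[0,1]^{2n\ell+1}:\ 2\xi_0c+\operatorname{bin}(\xi)-\operatorname{bin}(\xi')\in P(B,c)\}.$$
The second polytope contains $(\frac12,\dots,\frac12)$ and is centrally symmetric about it.

**Lemma 3.3.** *Fix $0<\varepsilon<1$, let $n$ be sufficiently large, and put $a=\lceil n^{\varepsilon/50}\rceil$. Suppose that $\|B\pi\|_1\ge n/a$ for all nonzero $\pi\in\mathbb Z^n$. Suppose also that $\ell\le3n$ and that the columns of $B$ have $\ell_1$-norm at most $2^\ell/n$. Then*
$$\mathcal T(P(B,c))\ge\mathcal T(\widehat P_\ell(B,c))\ge2^{n^{1-\varepsilon}}.$$

*Proof.* The first inequality follows from (1). For the second, let $\mathcal L=B\mathbb Z^n$, with dual lattice $\mathcal L^*=B^{-\top}\mathbb Z^n$, and set
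$$\rho=a^4,\qquad m=4a^{11},\qquad N=nm,\qquad k=\lfloor n/(4a^5)\rfloor.$$
Divide $[N]$ into $n$ blocks of size $m$. For $v\in\Omega$, let $s_i(v)$ be half the sum of the coordinates in block $i$.

**Claim 1.** *For every $t\in\mathbb R^n$ there is a $k$-wise uniform distribution under which, with probability $1-o(1)$, some $u\in\mathcal L^*+t$ satisfies $\|u-s(v)/\rho\|_\infty\le1/16$.*

*Proof of Claim.* Let $\kappa(\tau)=a\,e^{-\pi a^2\tau^2}$, whose Fourier transform is $\hat\kappa(w)=e^{-\pi w^2/a^2}$. (In this proof, $\pi$ is the usual constant.) Give $(u,v)\in(\mathcal L^*+t)\times\Omega$ probability proportional to
$$\omega(u,v)=\prod_i\kappa(u_i-s_i(v)/\rho).$$
Let $S\subseteq[N]$ with $|S|\le k$, let $\chi_S(v)=\prod_{j\in S}v_j$, and let $I$ be the set of blocks meeting $S$. Poisson summation gives, for uniform $v$,
$$\Big|\det(\mathcal L^*)\,\mathbb E_v\Big[\chi_S(v)\sum_u\omega(u,v)\Big]-\mathbf 1[S=\emptyset]\Big|\le\sum_{w\in\mathcal L\setminus\{0\}}\ \prod_i\hat\kappa(w_i)\prod_{i\notin I}|\cos(\pi w_i/\rho)|^m.\tag2$$

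We bound the factor contributed by coordinate $i$.

- If $i\in I$, it is at most $\exp(-a^2|w_i|+a^6)$.
- If $i\notin I$ and $|w_i|\ge\rho/2$, it is at most $\hat\kappa(w_i)\le\exp(-a^2|w_i|)$.
- Otherwise the cosine bounds it by $\exp(-2\pi^2a^3w_i^2)\le\exp(-a^2|w_i|+a/4)$.

Since $ka^6\le na/4$ and $a^2\|w\|_1\ge na$, the term of $w$ is at most $\exp(-a^2\|w\|_1/2)$. By a packing argument, at most $(2j+3)^n\le5^{jn}$ lattice vectors have $\ell_1$-norm at most $(j+1)n/a$, for $j\geq1$. Thus the right side of (2) is at most
$$\sum_{j\ge1}(5^ne^{-na/2})^j\le e^{-na/3}.$$

The estimate remains valid if one factor $\kappa$ is replaced by $2^{-1/2}a\,e^{-\pi a^2\tau^2/2}$, which has the same integral and a smaller Fourier transform. Taking $S=\emptyset$ in both estimates shows that, under our distribution,
$$\mathbb E\exp\big(\pi a^2(u_i-s_i(v)/\rho)^2/2\big)\le2.$$
By Markov's inequality and a union bound, $\|u-s(v)/\rho\|_\infty\le1/16$ with probability $1-o(1)$.

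Let $D$ be the density of the marginal law of $v$ relative to the uniform distribution. By (2), its Fourier coefficients satisfy $\sum_{0<|S|\le k}|\hat D(S)|=o(1)$. As in [2], add the nonnegative function $\sum_{0<|S|\le k}(|\hat D(S)|-\hat D(S)\chi_S)$ to $D$ and normalize. The resulting distribution is $k$-wise uniform and has total variation distance $o(1)$ from the original. ◇

We construct a monotone system $Q$. For $\xi,\xi'\in[0,1]^{n\ell}$, write
$$u=B^{-\top}(\operatorname{bin}(\xi)-2^{\ell-1}\mathbf 1),\qquad u'=B^{-\top}(\operatorname{bin}(\xi')-2^{\ell-1}\mathbf 1+c).$$
The constraints of $Q$ are
$$\rho\,(eu_i-\tfrac18)\ \le\sum_{j\in\text{block }i}z_{j,e}-\frac m2\ \le\ \rho\,(eu'_i+\tfrac18)\qquad(i\in[n],\ e=\pm1).$$
They imply $\|u-u'\|_\infty\le1/4$. Therefore $(\xi,\xi',z)\mapsto(0,\xi,\xi')$ sends $Q$ into $\widehat P_\ell(B,c)$.

Let $\nu$ and $\nu'$ be given by Claim 1 for $t=0$ and $t=B^{-\top}c$, respectively. The vectors supplied by the claim have $\ell_\infty$-norm at most $2a^7+1\le n/4$. By the bound on the columns of $B$, they have the form $u$ and $u'$ above with 0,1 vectors $\xi$ and $\xi'$.

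Take $\delta=\rho/(32m)=1/(128a^7)$. With probability $1-o(1)$, a $\delta$-random set has at most $\rho/16$ elements in every block. The middle expression in the constraints equals $e\,s_i(v)$ at $z(v)$. It then changes by at most $\rho/16$ when we pass to $z^*(v,F)$ or $z(v,F)$. So the hypotheses of Lemma 3.2 hold.

Apply that lemma with $\varepsilon/10$. Here $M=O(n^2)$ and $\delta^5k^{1-\varepsilon/10}=\Omega(n^{1-0.9\varepsilon})$. Hence $\mathcal T(Q)\ge2^{n^{1-\varepsilon}}$ for large $n$, and (1) completes the proof. □

The next lemma will be used to remove integer points.

**Lemma 3.4.** *Fix $0<\varepsilon<1$. For all large $n$, one can construct in polynomial time a polytope $P_0\subseteq[0,1]^{O(n\log^2n)}$ with no integer point and $\mathcal T(P_0)\ge2^{n^{1-\varepsilon}}$.*

*Proof.* Let $h=\lceil\log_2n\rceil$, $N=nh$, and $k=\lfloor n/2\rfloor$. Evaluate polynomials over $\mathbb F_{2^h}$ at $n$ fixed distinct points, and write the values in a binary basis. Let $\mathcal C\subseteq\{0,1\}^N$ arise from the polynomials of degree less than $k$, and let $\mathcal C'$ arise from the monic polynomials of degree $k$.

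The uniform distributions on $\mathcal C$ and $\mathcal C'$ are $k$-wise uniform, and words from the two sets differ in at least $n/2$ positions. Membership in either set is expressed by at most $N$ parity equations, each using $O(\log N)$ auxiliary 0,1 variables.

Let $P_0$ be the monotone system consisting of these equations for $x\in\mathcal C$ and $x'\in\mathcal C'$, together with
$$x_j-g_j\le z_{j,1}\le x'_j+g'_j,\qquad 1-x_j-g_j\le z_{j,-1}\le1-x'_j+g'_j,\qquad \sum_jg_j\le\frac n5,\qquad \sum_jg'_j\le\frac n5.$$
In an integer solution, $x$ and $x'$ would differ in at most $2n/5$ positions, so none exists. For $\delta=1/(50h)$, a $\delta$-random set has size at most $n/5$ with probability at least $0.9$. Now apply Lemma 3.2 with $\varepsilon/2$. □

*Proof of Theorems 1.1 and 1.2.* Take an instance of Theorem 2.1 with parameter $\varepsilon/100$, and divide the basis by $R$. Instances of bounded dimension can be solved directly, so assume that $n$ is large. Put $a=\lceil n^{\varepsilon/50}\rceil$.

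**Claim 2.** *In polynomial time, we can either solve the instance or compute a nonsingular rational matrix $B$ of encoding size $n^{O(1)}$, with columns of $\ell_1$-norm at most $4^n$, such that $\min_{\pi\in\mathbb Z^n\setminus\{0\}}\|B\pi\|_1$ is less than 2 for a yes-instance and at least $n/a$ for a no-instance.*

*Proof of Claim.* Compute an LLL-reduced basis $b_1,\dots,b_n$, with Gram-Schmidt vectors $b_i^*$ [22]. If $\|b_1\|_1\le1$, the answer is yes. If every $\|b_i^*\|_2$ exceeds $n$, the answer is no.

Otherwise, let $j$ be the last index with $\|b_j^*\|_2\le n$. Reducedness gives $\|b_i\|_2\le2^{n/2}n$ and $\|b_i^*\|_2\ge2^{-n/2}n^{-1/2}$ for $i\le j$. For $i>j$, replace $b_i$ by a rational multiple of $b_i^*$ of Euclidean length in $(n,2n]$. This does not change the set of lattice vectors of Euclidean length at most $n$.

The inverse of the new basis matrix has entries bounded by $2^{O(n^2)}$. We can therefore round the basis to $O(n^2)$ binary places while changing the $\ell_1$-norm of each lattice vector by a factor between $1/2$ and $3/2$. ◇

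Consider the $n$ parallelepipeds $P(B,e_i/2)$, where $e_i$ is the $i$th unit vector. This use of $n$ targets follows [17]. For a no-instance, all of them satisfy (b), by Lemma 3.3 with $\ell=3n$.

For a yes-instance, take a primitive integer vector $\pi$ with $\|B\pi\|_1<2$ and an index $i$ with $\pi_i$ odd. On $P(B,e_i/2)$ we have
$$|\pi x-\pi_i/2|\le\|B\pi\|_1/4<1/2.$$
So this parallelepiped satisfies (a), and so does $\widehat P_\ell(B,e_i/2)$ for every $\ell$. This proves Theorem 1.1 for parallelepipeds. The polytopes $\widehat P_{3n}(B,e_i/2)$ have $6n^2+1$ variables, so it also proves Theorem 1.2(i) for symmetric polytopes.

For Theorem 1.2(ii), we use a greedy argument of Rogers [29].

**Claim 3.** *For a no-instance, $B\mathbb Z^n$ is contained in a lattice $B'\mathbb Z^n$ whose nonzero vectors have $\ell_1$-norm at least $W=n/a$, where $B'$ has encoding size $n^{O(1)}$ and columns of $\ell_1$-norm at most $5n^2$.*

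*Proof of Claim.* Start with $\mathcal L=B\mathbb Z^n$. While some $w\in\frac12\mathcal L$ has $\ell_1$-distance at least $W$ from $\mathcal L$, replace $\mathcal L$ by $\mathcal L\cup(\mathcal L+w)$. This preserves the lower bound $W$ and halves the determinant. By Minkowski's theorem, the process stops after $O(n^2)$ steps.

Now every point of $\frac12\mathcal L$ is within distance $W$ of $\mathcal L$. By iteration and density, every point of $\mathbb R^n$ is within distance $2W$ of $\mathcal L$. Lattice points nearest to $3We_1,\dots,3We_n$ are linearly independent, by diagonal dominance, and have norm at most $5W$. The closed parallelepiped that they span contains a basis of $\mathcal L$. This basis has the required norms, and it has polynomial size since $\mathcal L\subseteq2^{-O(n^2)}B\mathbb Z^n$. ◇

Suppose that a polynomial time algorithm distinguishes (a) from (b) in the hypercube for some value of the constant, and let $\varepsilon$ be half that value. Guess a nonsingular $B'$ of polynomial size, and check that $B\mathbb Z^n\subseteq B'\mathbb Z^n$. Run the algorithm on the $n$ polytopes $\widehat P_\ell(B',e_i/2)$ with $\ell=\lceil\log_2(5n^3)\rceil$, and accept if every answer is (b).

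These polytopes have $O(n\log n)$ variables. For a no-instance, Claim 3 and Lemma 3.3 provide an accepted guess. For a yes-instance, every guessed lattice still contains a short vector, so one polytope satisfies (a) and we reject. Hence co-NP $\subseteq$ NP.

Finally, replace each polytope above by its product with $P_0$ from Lemma 3.4. The product has no integer point. Property (a) is preserved, and so is the lower bound, by Theorem 2.2(ii). The dimension grows by at most a polylogarithmic factor, which is absorbed by starting with a smaller $\varepsilon$. □

## 4 Monotone real circuits and erasures

This section proves Lemma 3.1. We build a signed measure that imitates the choice of a subcube from $\nu_\delta$ and a uniform point inside it. We then show that, after a few subcubes and points are deleted, this measure gives almost no weight to pairs on which a gate violates monotonicity.

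Let $d=\lfloor k/4\rfloor$. Norms $\|\cdot\|_q$ of functions on $\Omega$ refer to the uniform distribution. Write $g=\sum_S\hat g(S)\chi_S$, and put
$$T_\omega g=\sum_S\omega^{|S|}\hat g(S)\chi_S,\qquad g^\flat=\sum_{|S|\le2d}\hat g(S)\chi_S.$$
Since $\nu$ is $4d$-wise uniform,
$$\mathbb E_\nu\,g^\flat=\mathbb E\,g,\qquad\mathbb E_\nu(g^\flat)^2\le\|g\|_2^2.\tag3$$

Let $\operatorname{Av}_J$ average a function over the coordinates in $J$. For $S\subseteq J$, put $g_{S,J}=\operatorname{Av}_J(g\chi_S)$. Parseval's identity reads $\operatorname{Av}_J(g^2)=\sum_{S\subseteq J}g_{S,J}^2$. Define the vector-valued function $V_Jg=(2^{-|S|/2}g_{S,J})_{S\subseteq J}$ and the decreasing function
$$\alpha(p)=(p/22)^{-3/2}\exp\big(-d\,(p/22)^{3/2}\big).$$

The first lemma adapts the complex-analytic method of [24, 13].

**Lemma 4.1.** *Let $g:\Omega\to[0,1]$, and let $J$ be $p$-random with $0<p\le1$. There are vector-valued polynomials $q_J$ of degree at most $d$ with $\mathbb E_J\|V_Jg-q_J\|_4^4\le\alpha(p)^4$.*

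*Proof.* For vectors $a,b$ in a real or complex Hilbert space and a uniform sign $x$,
$$\mathbb E|a+xb|^4=(|a|^2+|b|^2)^2+4(\operatorname{Re}\langle b,a\rangle)^2.\tag4$$
We use this twice, each time treating one coordinate at a time with the others fixed.

First, let $\lambda=(1+p/2)^{1/4}$. In one coordinate, $T_\lambda V_J$ replaces $a+xb$ by $a+\lambda xb$ with probability $1-p$, and by $(a,b/\sqrt2)$ with probability $p$. As $(1-p)\lambda^4+p/2\le1$, no term of the expansion of (4) increases in expectation. Thus $G_J=T_\lambda V_Jg$ satisfies $\mathbb E_J\|G_J\|_4^4\le1$.

Second, $T_\omega$ is a contraction in $L^4$ for every complex $\omega$ with $|1-\omega^2|\le2(1-|\omega|^2)$. Indeed, replacing $b$ by $\omega b$ decreases the first term of (4) by at least $2(1-|\omega|^2)|a|^2|b|^2$. It increases the second by at most
$$2\big(|1-\omega^2|-1+|\omega|^2\big)|\langle b,a\rangle|^2\le2(1-|\omega|^2)|a|^2|b|^2.$$

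For $\omega\neq\pm1$, the condition on $\omega$ says that $|\arg\frac{1+\omega}{1-\omega}|\le\pi/3$. It therefore holds for the holomorphic function $\omega(\xi)$ on the open unit disc defined by
$$\frac{1+\omega}{1-\omega}=\Big(\frac{1+\xi}{1-\xi}\Big)^{2/3}.$$
Expand $T_{\omega(\xi)}G_J=\sum_j\xi^jG_{J,j}$. The coefficients are real, and $G_{J,j}$ has degree at most $j$ because $\omega(0)=0$. Cauchy's estimate gives $\|G_{J,j}\|_4\le\|G_J\|_4$.

Choose $\xi\in(0,1)$ with $\omega(\xi)=1/\lambda$. The series then sums to $V_Jg$, and
$$1-\xi\ge\Big(\frac{\lambda-1}{\lambda+1}\Big)^{3/2}\ge(p/22)^{3/2}.$$
Truncating after $j=d$ leaves an error of at most $\alpha(p)\|G_J\|_4$. □

For a real function $h$, define $\operatorname{neg}(h)=\mathbb E_\nu\max\{0,-h^\flat\}$. This functional is convex and positively homogeneous. It is at most $\|h\|_2$, and it vanishes on sums of squares of polynomials of degree at most $d$.

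**Lemma 4.2.** *For every integer $r\ge1$ there is $C_r\ge3$ with the following property. Let $K\ge1$ and $0<p<1$ satisfy $\alpha(p/2)\le\exp(-C_rK^{1+1/r})$. If $h:\Omega\to[0,1]$ and $J$ is $p$-random, then $\mathbb E_J\operatorname{neg}(\operatorname{Av}_Jh)\le e^{-K}$.*

*Proof.* Give the coordinates independent exponential clocks of rate 1, and let $J(t)$ be the set of those that ring by time $t$. Define $t^*$ by $1-e^{-t^*}=p$. Put $\lambda=2K/t^*$ and
$$\mathcal N(t)=\sup_{h:\Omega\to[0,1]}\mathbb E\operatorname{neg}(\operatorname{Av}_{J(t)}h).$$
It suffices to prove
$$\mathcal N(t)\le e^{-\lambda(t-t^*/2)}\qquad(0\le t\le t^*).\tag5$$

This is clear for $t\le t^*/2$. For larger $t$, let $R=\lceil(10K)^{1/r}\rceil$. For $0\le j\le r$, put $t_j=tR^{j-r}$ and $J_j=J(t_j)$, and write $J=J_r$. Since $t_j\ge t^*R^{-r}/2$, we may assume inductively that (5) holds at every $t-t_j$.

Set $n_0=0$ and $n_j=8R(2R)^j$ for $j\ge1$. A set $S$ *fails at stage $j$* if $j$ is the first index with $|S\cap J_j|>n_j$. Write $g=\sqrt h$. Let $h_j$ be the sum of $g_{S,J_j}^2$ over the sets $S\subseteq J_j$ failing at stage $j$. Let $h_*$ be the sum of $g_{S,J}^2$ over the sets $S\subseteq J$ that never fail. Parseval's identity gives
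$$\operatorname{Av}_Jh=h_*+\sum_{j=0}^r\operatorname{Av}_Jh_j.\tag6$$

Every set occurring in $h_*$ has size at most $n_r$. Hence $h_*=|DV_Jg|^2$ for a diagonal matrix $D$ of norm at most $2^{n_r/2}$. Compare $h_*$ with $|Dq_J|^2$, where $q_J$ comes from Lemma 4.1. We have $|V_Jg|\le1$ pointwise, and $J$ has density at least $p/2$. Therefore
$$\mathbb E\operatorname{neg}(h_*)\le\mathbb E\big[2^{n_r}\|V_Jg-q_J\|_4\,(2+\|V_Jg-q_J\|_4)\big]\le3\cdot2^{n_r}\alpha(p/2)\le\tfrac12e^{-K}.$$
The last step holds for suitable $C_r$ because $n_r=O_r(K^{1+1/r})$.

Next, let $\bar h_j=\mathbb E[h_j\mid J_j]$. The function $\bar h_0$ is a variance of a $[0,1]$-valued function, so $\bar h_0\le p_0:=1/4$. For $j\ge1$, given $J_j$, each of its elements lies in $J_{j-1}$ independently with probability at least $1/R$. Since $n_j/R\ge2n_{j-1}$, the Chernoff bound shows that any fixed $S\subseteq J_j$ fails at stage $j$ with probability at most $p_j:=e^{-(2R)^j}$. Thus $0\le\bar h_j\le p_j$.

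Take the conditional expectation of (6) given $J$. We may replace $h_j$ by $\bar h_j$, because the earlier sets are independent of $J$ given $J_j$. Moreover, $\bar h_j$ does not depend on the coordinates in $J_j$, and the remaining clocks are memoryless. By convexity,
$$\mathcal N(t)\le\tfrac12e^{-K}+\sum_jp_j\,\mathcal N(t-t_j)\le\Big(\tfrac12+\sum_jp_je^{\lambda t_j}\Big)e^{-\lambda(t-t^*/2)}.$$
Finally, $\lambda t_j\le R^j/5$ and $R\ge2$, so the last sum is less than $0.31+0.03$. This proves (5). □

*Proof of Lemma 3.1.* Set
$$L=\ln(1600SN),\quad\theta=e^{-64L/\delta},\quad\beta=\frac1{40S},\quad\sigma=\frac\delta{50},\quad s=(1-\sigma)\delta,\quad p=\frac{\sigma\delta}{1-s}.$$
Let $H$ be the least power of 2 with $H^{-\delta/4}\le\theta/4$. Put $\eta=\theta^2/(64H^3)$, $K=\ln(1/\eta)$, and $r=\lceil1/\varepsilon\rceil$.

We have $K=O(L/\delta^2)$, so the hypothesis gives $K^{1+1/r}=O(c\,\delta^3k)$. Also $\ln(1/\alpha(p/2))\ge\Omega(\delta^3d)-O(K)$. For sufficiently small $c$, it follows that Lemma 4.2 applies, that $3\alpha(\delta)\le\eta$, and that $d\ge1$ and $H\le2^N$.

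Draw $y=(v,F)\sim\nu_\delta$, and obtain $F_0$ by deleting each element of $F$ independently with probability $\sigma$. Then $F_0$ is $s$-random, and $F$ is distributed as the union of $F_0$ and an independent $p$-random set. For a set $A$ of pairs $y$ and a function $h$ on subcubes, define
$$\Phi_A(h)=\mathbb E\big[\mathbf 1_A(v,F)\,\big(\operatorname{Av}_Fh(\cdot,F_0)\big)^\flat(v)\big].$$
Lemma 4.2, applied for each fixed $F_0$, shows that
$$\Phi_A(h)\ge-\eta\qquad\text{whenever }0\le h\le1.\tag7$$

For $B\subseteq\Omega$, let $w_B(\zeta)$ be the density of $B$ in the subcube $\zeta$. Define a signed measure on pairs $(y,x)$ by
$$\mathfrak m(A\times B)=\Phi_A(w_B)=\mathbb E\big[\mathbf 1_A(v,F)\,(\operatorname{Av}_F\mathbf 1_B)^\flat(v)\big].$$
By (3), its marginals are $\nu_\delta$ and the uniform distribution $\mu$. By (7), if $0\le\Psi(y,x)\le4$ and there are at most $8H^3$ distinct rows $\Psi(y,\cdot)$, then
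$$\int\Psi\,d\mathfrak m\ge-32H^3\eta\ge-\theta/2.\tag8$$

Let $\mu_s$ be the law of the subcube described by a uniform point and an independent $s$-random set. Our first claim concerns actual random variables.

**Claim 4.** *Let $\zeta\sim\mu_s$, let $\mathbf a$ be a random element of $[H]$ that may depend on $\zeta$, and let $x$ be uniform in $\zeta$ given $W=(\mathbf a,\zeta)$. Fix $X\subseteq\Omega$ and $b:\Omega\to[H]$, and suppose that $\mathcal E=\{x\in X,\ \mathbf a<b(x)\}$ has positive probability. Put $\varphi=\Pr(\mathcal E\mid W)$ and $\psi=\Pr(\mathcal E\mid x)$. Then*
$$\frac12\,\mathbb E\Big[\ln\frac1\varphi\,\Big|\,\mathcal E\Big]+\Big(\frac12+\frac\delta{12}\Big)\mathbb E\Big[\ln\frac1\psi\,\Big|\,\mathcal E\Big]\le\ln\frac{N+1}{\Pr(\mathcal E)}.$$

*Proof of Claim.* We use a standard fact [1]. Suppose that a channel contracts relative entropy from a fixed reference law by a factor $\tau$. Then its coordinatewise application contracts relative entropy from the product law by the same factor. Indeed, apply the one-coordinate bound to each term of the chain rule for the output. Then use convexity to replace conditioning on earlier outputs by conditioning on earlier inputs.

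Erasing a bit with probability $1/2$ has $\tau=1/2$. Changing a 1 to 0 with probability $1/2$, with reference law Bernoulli$(s)$, has $\tau\le1/2-\delta/12$. To see this, write $D(t\|s)$ for binary relative entropy. The function $\frac12D(t\|s)-D(\frac t2\|\frac s2)$ and its derivative vanish at $t=s$, and its second derivative is $1/(2(1-t)(2-t))\ge1/4$. It is therefore at least
$$\frac{(t-s)^2}8\ge\frac{s(1-s)}8D(t\|s)\ge\frac\delta{12}D(t\|s).$$

Obtain a subcube $\zeta'$ from $\zeta$ by fixing each free coordinate to its value in $x$, independently with probability $1/2$. Put $\varphi'=\Pr(\mathcal E\mid W,\zeta')$ and $\psi'=\Pr(\mathcal E\mid x,\zeta')$. Conditioning on $\mathcal E$ does not affect the new coin flips.

Given $W$, conditioning on $\mathcal E$ gives $x$ relative entropy $\ln(1/\varphi)$. It gives $\zeta'$ relative entropy $\mathbb E[\ln(\varphi'/\varphi)\mid W,\mathcal E]$. The first channel yields
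$$\mathbb E[\ln(1/\varphi')\mid\mathcal E]\ge\tfrac12\,\mathbb E[\ln(1/\varphi)\mid\mathcal E].$$
Given $x$, the free set of $\zeta$ is $s$-random, and conditioning on $\mathcal E$ gives it relative entropy at most $\ln(1/\psi)$. The second channel similarly yields
$$\mathbb E[\ln(1/\psi')\mid\mathcal E]\ge(\tfrac12+\tfrac\delta{12})\,\mathbb E[\ln(1/\psi)\mid\mathcal E].$$

Finally, given $\zeta'$, the point $x$ is uniform in $\zeta'$ and independent of $W$. List $X\cap\zeta'$ as $x_1,x_2,\dots$ in nonincreasing order of $b$. If $\mathcal E$ holds with $x=x_j$, then $\varphi'\ge j/|\zeta'|$. Consequently,
$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}{\varphi'\psi'}\,\Big|\,\zeta'\Big]\le\sum_{j\le2^N}\frac1j\le N+1.$$
Jensen's inequality bounds $\mathbb E[\ln(1/(\varphi'\psi'))\mid\mathcal E]$ by $\ln((N+1)/\Pr(\mathcal E))$, and the claim follows. ◇

The next claim prevents errors from doubling at each gate.

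**Claim 5.** *Let $a(y)$ and $b(x)$ take values in $[H]$, and let $U=\{(y,x)\in Y\times X:a(y)<b(x)\}$. If $\mathfrak m(U)\le3\theta$, then there are $Y'\subseteq Y$ and $X'\subseteq X$ with*
$$\nu_\delta(Y\setminus Y')\le\beta,\qquad\mu(X\setminus X')\le\beta,\qquad\mathfrak m(U\cap(Y'\times X'))\le\theta.$$

*Proof of Claim.* Put $\Delta=4\theta/\beta$ and $B_i=\{x\in X:b(x)>i\}$.

*Deleting rows.* Apply Lemma 4.1 to $\mathbf 1_{B_i}$ with $J=F$, and let $q_i(v,F)$ be the component of the approximating polynomial indexed by $\emptyset$. Since $3\alpha(\delta)\le\eta$, (3) gives
$$\mathbb E_{\nu_\delta}\big|q_i-(\operatorname{Av}_F\mathbf 1_{B_i})^\flat\big|\le\eta,\qquad\mathbb E_{\nu_\delta}\big|q_i^2-((\operatorname{Av}_F\mathbf 1_{B_i})^2)^\flat\big|\le\eta.\tag9$$
By (7), the negative part of $(\operatorname{Av}_F\mathbf 1_{B_i})^\flat$ has mean at most $\eta$. Hence $q(y)=q_{a(y)}(y)$ satisfies $\mathbb E[\mathbf 1_Y|q|]\le3\theta+3H\eta\le4\theta$. Let $Y'=\{y\in Y:|q(y)|\le\Delta\}$. Then
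$$\nu_\delta(Y\setminus Y')\le\beta,\qquad\mathbb E[\mathbf 1_{Y'}q^2]\le4\theta\Delta.\tag{10}$$

*Passing to random variables.* Let $A_i=\{y\in Y':a(y)=i\}$ for $i<H$, and let $A_H$ contain all other pairs. Note that $B_H=\emptyset$. Write $\Phi_{A_i}(h)=\mathbb E_{\mu_s}[u_ih]$. By (3), $\sum_iu_i=1$. By (7), the negative part of each $u_i$ has mean at most $\eta$.

Draw $\zeta\sim\mu_s$, choose $\mathbf a=i$ with probability proportional to $\max\{u_i(\zeta),0\}$, and draw $x$ uniformly from $\zeta$. At each $\zeta$, these label probabilities differ from $(u_i)_i$ in $\ell_1$-norm by twice the sum of the negative parts. So, for all functions $h_i$ with values in $[0,1]$,
$$\Big|\mathbb E\,h_{\mathbf a}(\zeta)-\sum_i\Phi_{A_i}(h_i)\Big|\le2H\eta.\tag{11}$$

*Deleting columns.* By (7) and (11), $\Pr[x\in B_{\mathbf a}]\le3\theta+3H\eta\le4\theta$. Let
$$X'=\{x\in X:\Pr[\mathbf a<b(x)\mid x]\le\Delta\}.$$
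Since $x$ is uniform, $\mu(X\setminus X')\le\beta$. Define $\mathcal E,\varphi,\psi$ as in Claim 4, using $X'$. Then $\psi\le\Delta$. By (11), it remains to prove $\Pr(\mathcal E)\le\theta/2$. Suppose otherwise.

*Bounding $\varphi$.* Let $\varrho=\sigma/(1-\sigma)$. For a subcube $\zeta$, choose two uniform points of $\zeta$ whose free coordinates have correlation $-\varrho$, independently across coordinates. Let $G_i(\zeta)$ be the probability that both lie in $B_i$.

Reverse hypercontractivity [25] says that two subsets of a cube, each of density $w$, contain a $\varrho$-correlated pair with probability at least $w^{2/(1-\varrho)}$. Applying it to $B_i\cap\zeta$ and its reflection gives
$$G_i\ge w_{B_i}^{2+\kappa},\qquad\kappa=\frac{2\sigma}{1-2\sigma}\le\frac\delta{24}.$$

Now fix $F$ and average over $F_0$. In $\operatorname{Av}_FG_i(\cdot,F_0)$, the two points have correlation $\sigma-(1-\sigma)\varrho=0$ in each coordinate of $F$. They are thus independent uniform points of the subcube, and
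$$\mathbb E_{F_0}\operatorname{Av}_FG_i(\cdot,F_0)=(\operatorname{Av}_F\mathbf 1_{B_i})^2.$$
As $\varphi\le w_{B_{\mathbf a}}(\zeta)$, equations (9)–(11) give
$$\mathbb E\,\varphi^{2+\kappa}\le\mathbb E\,G_{\mathbf a}(\zeta)\le4\theta\Delta+3H\eta\le5\theta\Delta.$$
Therefore $\mathbb E[\varphi^{1+\kappa}\mid\mathcal E]\le10\Delta<1$. By Jensen's inequality,
$$\mathbb E[\ln(1/\varphi)\mid\mathcal E]\ge(1-\kappa)\ln\frac1{10\Delta}.$$

Claim 4 now yields
$$\Big(1+\frac\delta{16}\Big)\ln\frac1{10\Delta}\le\ln\frac{2(N+1)}\theta.$$
The left side is at least $(1+\delta/16)(\ln(1/\theta)-L)$, and the right side is at most $\ln(1/\theta)+L$. Hence $(\delta/16)\ln(1/\theta)<3L$. This contradicts $\ln(1/\theta)=64L/\delta$. ◇

We can now process the circuit $f_1,\dots,f_S$. Abbreviate $f_g(z(y))$ to $f_g(y)$. For each gate $g$, sort $\Omega$ by nondecreasing value of $f_g$ and cut it into $H$ consecutive blocks of equal size. Let $b_g(x)$ be the index of the block containing $x$. Let $a_g(y)$ be the last block containing a point $x$ with $f_g(x)\le f_g(y)$, or 1 if there is none. Then
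$$a_g(y)<b_g(x)\ \Longrightarrow\ f_g(y)<f_g(x)\ \Longrightarrow\ a_g(y)\le b_g(x).\tag{12}$$

The set $D_g=\{a_g=b_g\}$ has small measure. Indeed, for a block $B$, hypercontractivity [26, Chapter 9] gives
$$\mathbb E_F\|\operatorname{Av}_F\mathbf 1_B\|_2^2=\langle\mathbf 1_B,T_{1-\delta}\mathbf 1_B\rangle\le\mu(B)^{2/(2-\delta)}\le H^{-1-\delta/2}.$$
By (3) and the Cauchy-Schwarz inequality,
$$|\mathfrak m(D_g)|\le\sum_{i=1}^H\nu_\delta(a_g=i)^{1/2}\,H^{-1/2-\delta/4}\le H^{-\delta/4}\le\theta/4.$$

Let $Y_0$ contain all pairs and let $X_0=\Omega$. We construct decreasing sets $Y_g$ and $X_g$, each losing measure at most $\beta$ per step, such that
$$U_g=\{a_g<b_g\}\cap(Y_g\times X_g)\quad\text{satisfies}\quad\mathfrak m(U_g)\le\theta.$$
By Claim 5, it suffices to show that $U=\{a_g<b_g\}\cap(Y_{g-1}\times X_{g-1})$ has $\mathfrak m(U)\le3\theta$.

Suppose first that $f_g$ is an input $z_{j,e}$. By (12), $U$ lies in the rectangle
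$$\{(v,F):j\notin F,\ v_j=-e\}\times\{x:x_j=e\}.$$
This rectangle has measure zero, since $\operatorname{Av}_F\mathbf 1[x_j=e]$ has degree at most 1 and vanishes on its rows. Applying (8) to the difference of the two indicators gives $\mathfrak m(U)\le\theta/2$.

Otherwise, $f_g$ is a nondecreasing function of earlier gates $f_i$ and $f_j$. By (12), $U\subseteq U_i\cup D_i\cup U_j\cup D_j$. Apply (8) to
$$\Psi=\mathbf 1_{U_i}+\mathbf 1_{D_i}+\mathbf 1_{U_j}+\mathbf 1_{D_j}-\mathbf 1_U.$$
Its rows are determined by $a_g,a_i,a_j$ and by membership in $Y_i,Y_j,Y_{g-1}$. We obtain $\mathfrak m(U)\le2\theta+\theta/2+\theta/2$, as needed.

Finally, let $A=\{y\in Y_S:f(y)=0\}$ and $B=\{x\in X_S:f(x)=1\}$. Since $A\times B\subseteq U_S\cup D_S$, (8) gives $\mathfrak m(A\times B)\le2\theta$. On the other hand,
$$\mathfrak m(A\times B)=\nu_\delta(A)+\mu(B)-1+\mathfrak m(A^c\times B^c)\ge\nu_\delta(A)+\mu(B)-1-\eta.$$
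Restoring the deleted sets, we conclude that
$$\Pr_{\nu_\delta}[f(y)=0]+\Pr_\mu[f(x)=1]\le1+3\theta+2S\beta\le1.1.\qquad\square$$

## 5 Implications

A nonempty polytope satisfying (a) has split rank 1 and Chvátal rank 1. The following corollary answers Lee's question on split rank 1 for all methods that certify infeasibility with splits.

**Corollary 5.1.** *Unless P = NP, no polynomial time algorithm produces a branch-and-bound tree, or a branch-and-cut proof with split disjunctions and split cuts, for every rational polytope $P\subseteq[0,1]^n$ contained in a split set.*

*Proof.* Run such an algorithm, with its polynomial time limit, on the polytopes constructed for Theorem 1.2(i). Check each output by linear programming. For a yes-instance, some run produces a valid proof. For a no-instance, none does once $n$ is large, since these polytopes have encoding size polynomial in their dimension. □

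A *$t$-branch split cut* [11] is an inequality valid for the points of $P$ outside a union of $t$ split sets. Let $P^{(r,t)}$ be the set obtained after $r$ rounds of all such cuts.

**Corollary 5.2.** *Fix $0<\varepsilon<1/2$, and let $r=r(n)$ and $t=t(n)$ be positive integers. The following problems are NP-hard under Turing reductions:*

*(i) deciding whether $P^{(r,t)}$ is empty, and deciding whether it contains a given point, when $rt\le n^{1-\varepsilon}$;*

*(ii) deciding whether $(\frac12,\dots,\frac12)\in P^{(r,t)}$ for $P\subseteq[0,1]^n$, when $rt\le n^{1/2-\varepsilon}$.*

*In particular, separation of $t$-branch split cuts is NP-hard for every fixed $t$, even in the unit hypercube.*

*Proof.* We show by induction on $r$ that, for every rational polyhedron $C$ missing $P^{(r,t)}$,
$$\mathcal T(P\cap C)\le\big((n+2)2^t\big)^r.$$
The case $r=0$ is immediate. For $r\ge1$, compactness and Helly's theorem give at most $n+1$ cuts $\alpha x\le\beta$ of round $r$, with $\alpha$ integral, that have no common solution in $P\cap C$. Branch successively on the disjunctions $(\alpha,\lfloor\beta\rfloor)$. The node satisfying all the cuts is empty. At each violating child, branch on the $t$ splits defining that cut. The resulting $2^t$ regions miss $P^{(r-1,t)}$, so the induction hypothesis applies.

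Now use Theorems 1.1 and 1.2(i) with $\varepsilon/2$. In case (a), $P^{(r,t)}$ is empty. In the other case, the bound above with $C=\mathbb R^n$ shows that it is nonempty for large $n$. Reflection through a half-integral center preserves $\mathbb Z^n$. So, as in [21], a nonempty closure of one of our symmetric polytopes contains its center. □

Several questions remain. We do not know whether Theorem 1.2(ii) holds assuming only P $\neq$ NP, or whether Theorem 1.1 holds for inequalities with bounded coefficients. Also, Corollary 5.1 does not rule out an algorithm that solves integer programs of split rank 1 without producing a branch-and-cut proof. For such algorithms, the known evidence of hardness rests on lattice assumptions [12].
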